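\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{A square-root law for mass-based relaxation with coarsening by three for the MAC scheme for the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we ask why the optimal smoothing factor of mass-based Uzawa relaxation, $\sqrt{17/47}$ for coarsening by three, is the square root of that of distributive relaxation. We consider all schemes built with dimensionless coefficients from the blocks of the MAC operator, $n$ applications of the mass stencil to velocities, and $m$ applications to pressures. We prove that their optimal smoothing factor is $\max\{T_n(47/17)^{-1},T_{n+m}(47/17)^{-1/2}\}$, where $T_n$ is the Chebyshev polynomial. We then extend the law to saddle-point problems with a Schur complement different from the identity, as at a no-slip wall. Given spectral bounds for the two blocks, we find the exact optimal worst-case factor of linear multistep methods with one velocity preconditioning per step, with or without polynomial acceleration. It is attained by an accelerated Bramble--Pasciak iteration. Asymptotically and in the worst case, no scheme built from the same operators saves more than a third of its preconditioner applications.
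\end{abstract}

\section{Introduction}

We are concerned with relaxation schemes in multigrid methods \cite{TOS} for the marker and cell (MAC) discretization of the Stokes equations. Common choices are distributive \cite{BD}, Braess--Sarazin \cite{BS} and Uzawa \cite{GNOR} relaxation. In \cite{He21}, He built a version of each on the bilinear mass stencil $Q$, used as an approximate inverse of the Laplacian. In \cite{He22}, these were analyzed by local Fourier analysis (LFA) for coarsening by three, which makes the staggered grids nested. The optimal smoothing factor is $\frac{17}{47}$ for the distributive ($Q$-DR) and Braess--Sarazin ($Q$-BSR) schemes, and $\sqrt{17/47}$ for the Uzawa scheme ($Q$-$\sigma$-Uzawa). An inexact Braess--Sarazin scheme ($Q$-IBSR) is recommended there, in part because the other two deteriorate with Dirichlet boundary conditions.

A square root also appears with standard coarsening, in the values $\sqrt{3/5}$ of \cite{HM} and $\sqrt{1/3}$ of \cite{He21}, and in the upper bound of \cite{GNOR}. Each of these results treats one scheme with a few parameters. This leaves a natural question. Is the square root a defect of the Uzawa splitting, or must every scheme with the same use of $Q$ pay it? And what takes its place at a wall?

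The main contribution of this work is to answer these questions by lower bounds for whole classes of methods. First, for all schemes that apply $Q$ at most $n$ times to velocities and $m$ times to pressures, in the sense of Definition~\ref{def:scheme}, the optimal smoothing factor is
\[
\max\left\{T_n(47/17)^{-1},\ T_{n+m}(47/17)^{-1/2}\right\}.
\]
The cases $(n,m)=(1,0)$ and $(1,1)$ are the two values of \cite{He22}. The case $(2,0)$, which contains $Q$-IBSR, gives $0.265$, below the factor of exact $Q$-BSR.

Second, we consider all saddle-point problems with given bounds for the preconditioned velocity block and for the Schur complement. Let $q_A$ and $q_S$ be the Chebyshev convergence factors of these two operators. For linear multistep methods with one application of $Q$ per step, polynomially accelerated or not, the optimal worst-case factor is the positive root $\rho_*$ of
\begin{equation}\label{eq:law}
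\rho^2-q_S(1-q_A)\rho-q_A=0 .
\end{equation}
For arbitrary, even adaptive, schemes built from the same operators, the optimal asymptotic factor per application lies in $[\rho_*^{3/2},\rho_*]$, and it equals $\sqrt{q_A}$ when $q_S=0$. For the MAC scheme on a half-plane with tangential frequencies in $[\pi/3,\pi]$, \eqref{eq:law} gives $0.487$, whereas the Uzawa parameters used in \cite{He22} give more than $\frac23$.

The method attaining $\rho_*$ is not new. It is the preconditioner of Bramble and Pasciak \cite{BP} with second-order Richardson acceleration \cite{GV}. Its eigenvalues and scaling are studied in \cite{Zul,MS}; see also \cite{GLR}. The parameters of related iterations are optimized in \cite{BC}, and the quadratic \eqref{eq:law}, with stationary in place of Chebyshev factors, gives the upper bound of \cite{BPV} for inexact Uzawa iteration. What we add are the lower bounds. Those for affinely constrained optimization \cite{SCKR,LG}, which go back to \cite{Nem}, determine the complexity up to constant factors. Deriving such bounds by analytic interpolation is an idea from control theory \cite{UPS}; it is applied to constrained problems, with a different cost model, in \cite{OGJ}. The doubling of iteration counts in \cite{FRSW,SSR} is a different effect: there one block is inverted exactly, and a triangular preconditioner removes the doubling.

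The paper is organized as follows. Section~\ref{sec:disc} defines the discretization and the class of schemes. Section~\ref{sec:lfa} derives the optimal smoothing factor. Section~\ref{sec:dir} treats general Schur complements and no-slip walls. Section~\ref{sec:concl} concludes, and two computations are deferred to the Appendix.

\section{Discretization}\label{sec:disc}

We discretize $-\Delta\bu+\nabla p=\boldsymbol f$, $\nabla\cdot\bu=0$ in two dimensions on a uniform grid of width $h$, with normal velocities on edges and pressures in cells. This gives
\begin{equation}\label{eq:saddle}
\mathcal L\bx=\begin{pmatrix}A&B^T\\B&0\end{pmatrix}\begin{pmatrix}\bu\\p\end{pmatrix}=\begin{pmatrix}\boldsymbol f\\0\end{pmatrix},
\end{equation}
where $A$ is the five-point vector Laplacian and $B^T$ is the gradient. The mass stencil is
\[
\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
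\]
We call it $Q$ when it acts on both velocity components and $Q_p$ when it acts on cells. The error $(e_u,e_p)$ is the solution minus the iterate, and the residual is $\boldsymbol r=(r_u,r_p)=\mathcal L(e_u,e_p)$. For example, $Q$-$\sigma$-Uzawa adds to the iterate the correction $\omega\mathcal M^{-1}\boldsymbol r$, where
\begin{equation}\label{eq:M}
\mathcal M=\begin{pmatrix}\alpha Q^{-1}&0\\B&-\sigma^{-1}I\end{pmatrix}.
\end{equation}

To describe all schemes made of these ingredients, we give each grid function a location (edges or cells) and an integer order, which records its physical dimension.

\begin{definition}\label{def:scheme}
A mass-based scheme starts from $r_u$, of order $2$, and $r_p$, of order $1$, and performs finitely many of the following operations:
\begin{enumerate}
\item form a real linear combination of functions of equal location and order;
\item apply $B$ or $B^T$, which raise the order by $1$, or $A$, which raises it by $2$;
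\item apply $Q$ or $Q_p$, which lower the order by $2$.
\end{enumerate}
It returns corrections $\delta_u$, on edges and of order $0$, and $\delta_p$, on cells and of order $1$. It is of type $(n,m)$ if it applies $Q$ at most $n$ times and $Q_p$ at most $m$ times.
\end{definition}

The rule on orders says that the coefficients are dimensionless, so that $Q$ and $Q_p$ are the only approximate inverses in use. Vanka and Gauss--Seidel relaxation are not of this form, and the discrete curl is not among the operations.

$Q$-$\sigma$-Uzawa is of type $(1,0)$, and $Q$-DR is of type $(1,1)$. Since $BQB^T$ has diagonal $\frac43$, the undamped $Q$-IBSR step with Jacobi weight $\omega_J$ is
\[
\delta_p=\tfrac34\omega_J(BQr_u-\alpha r_p),\qquad \delta_u=\alpha^{-1}Q(r_u-B^T\delta_p),
\]
which is of type $(2,0)$. Types add when schemes are applied in succession. Hence the definition covers any number of sweeps with varying parameters, grad-div augmentation and polynomial acceleration.

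\section{Local Fourier analysis}\label{sec:lfa}

For coarsening by three, the high frequencies are $T^{\rm H}=[-\pi,\pi)^2\setminus[-\frac\pi3,\frac\pi3)^2$. Let $\widetilde{\mathcal S}(\bth)$ be the $3\times3$ symbol of the error-propagation operator of a scheme.

\begin{definition}
The smoothing factor of a scheme is the supremum over $T^{\rm H}$ of the spectral radius of $\widetilde{\mathcal S}(\bth)$. Its infimum over all schemes of type $(n,m)$ is denoted by $\mu_{\rm opt}(n,m)$.
\end{definition}

\subsection{Symbols of mass-based schemes}

The product of the symbols of the mass stencil and the scalar Laplacian is
\[
t(\bth)=\tfrac29(2+\cos\theta_1)(2+\cos\theta_2)(2-\cos\theta_1-\cos\theta_2).
\]
By \cite[Theorem 3.1]{He22}, its extreme values on $T^{\rm H}$ are $a=\frac56$ and $b=\frac{16}9$. As $T^{\rm H}$ is connected, $t$ takes every value in $[a,b]$. For $k\ge1$, put
\[
\tau_k=T_k\Big(\frac{b+a}{b-a}\Big),\qquad C_k(t)=\frac1{\tau_k}T_k\Big(\frac{b+a-2t}{b-a}\Big).
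\]
Here $\tau_k=T_k(47/17)$. Let $t_0,\dots,t_k$ be the extreme points of $C_k$ on $[a,b]$, let $\ell_j$ be their Lagrange polynomials, and set $w_j=|\ell_j(0)|/\tau_k$. Since $\ell_j(0)$ has the sign of $C_k(t_j)$, the $w_j$ sum to $C_k(0)=1$. Interpolation then gives the classical bound
\begin{equation}\label{eq:cheb}
\max_{[a,b]}|P|\ \ge\ \sum_jw_j|P(t_j)|\ \ge\ \frac1{\tau_k}\qquad\text{if }\deg P\le k,\ P(0)=1 .
\end{equation}

For $\bth\ne0$, the symbol of $B^T$ is $\xi\boldsymbol n$, where $\boldsymbol n$ is a unit vector and $\xi^2$ is the symbol of the scalar Laplacian. We write the amplitude of an edge function of order $k$ as $\xi^k(\gamma\boldsymbol n+\gamma'\boldsymbol n^\perp)$, and that of a cell function as $\xi^k\gamma$. Then $A$, $B$ and $B^T$ leave $\gamma$ unchanged, while $Q$ and $Q_p$ multiply it by $t$. The coordinate $\gamma'$ is kept by $A$, multiplied by $t$ by $Q$, discarded by $B$, and zero in the range of $B^T$. If the error is $e_u=x_1\boldsymbol n+x_3\boldsymbol n^\perp$, $e_p=\xi x_2$, then $r_u$ has $(\gamma,\gamma')=(x_1+x_2,x_3)$ and $r_p$ has $\gamma=x_1$.

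\begin{lemma}\label{lem:det}
In the coordinates $(x_1,x_2,x_3)$, a scheme of type $(n,m)$ has the symbol $\operatorname{diag}(G(t),g(t))$, where $G$ is a $2\times2$ polynomial matrix and $g$ is a polynomial. Moreover,
\[
\deg g\le n,\qquad \deg\det G\le n+m,\qquad g(0)=\det G(0)=1 .
\]
\end{lemma}

The entries of $G$ can have degree $n+m$, so one might expect twice this degree for the determinant. That it does not double is the source of the square root.

\begin{proof}
The block structure and the bound on $\deg g$ follow from the rules above. Let $x=(x_1,x_2)$, and let $y\in\mathbb C^N$, $N\le n+m$, list the $\gamma$-coordinates of the outputs of $Q$ and $Q_p$ in the order of computation. Each input is a fixed combination of $x$ and earlier outputs. Thus $y=t(Cx+Ky)$ with $K$ strictly lower triangular, and the new error is $G_0x+Hy$, where $C,K,G_0,H$ are constant matrices. Since $\det(I-tK)=1$,
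\[
\det G(t)=\det\big(G_0+tH(I-tK)^{-1}C\big)=\det\begin{pmatrix}I-tK&-tC\\H&G_0\end{pmatrix}.
\]
The variable $t$ occurs only in the first $N$ rows, and linearly, so the degree is at most $N$.

At $t=0$, all outputs of $Q$ and $Q_p$ vanish. The other operations do not lower the order, so $\delta_u=0$ and $\delta_p$ is a multiple of $r_p$. Hence $g(0)=1$, and $G(0)$ is triangular with unit diagonal.
\end{proof}

\subsection{The optimal smoothing factor}

We can now optimize over the whole class.

\begin{theorem}\label{thm:main}
For $n\ge1$ and $m\ge0$, the optimal smoothing factor of mass-based schemes of type $(n,m)$ with coarsening by three is
\[
\mu_{\rm opt}(n,m)=\max\left\{\tau_n^{-1},\ \tau_{n+m}^{-1/2}\right\},\qquad \tau_k=T_k(47/17).
\]
It is attained by a scheme that corrects the pressure only once.
\end{theorem}

\begin{proof}
The spectral radius of the symbol is at least $\max\{|g|,|\det G|^{1/2}\}$. Lemma~\ref{lem:det} and \eqref{eq:cheb} give the lower bound.

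For the upper bound, let $D=C_{n+m}$ and $k=C_n'(0)/D'(0)>0$. By the choice of $k$,
\[
1-C_n(t)=\sum_{j=1}^nc_jt^j,\qquad k(1-D(t))-(1-C_n(t))=\sum_{j=2}^{n+m}d_jt^j
\]
for some real $c_j,d_j$, and the second sum vanishes if $m=0$. Compute $y_j=(QA)^{j-1}Qr_u$ for $j\le n$, which takes $n$ applications of $Q$. The operator $Z=B^TQ_pB$ maps $(\gamma,\gamma')$ to $(t\gamma,0)$. Define
\[
\delta_u=\sum_{j=1}^nc_jy_j+Z\Big(\sum_{j=2}^nd_jy_{j-1}+\sum_{i=1}^md_{n+i}Z^{i-1}y_n\Big),
\]
omitting the second term if $m=0$. This takes $m$ applications of $Q_p$. The coordinates of $\delta_u$ are $\gamma=k(1-D)(x_1+x_2)$ and $\gamma'=(1-C_n)x_3$, so $g=C_n$. Next, put
\[
\delta_p=\frac{(1+\sigma-k)B\delta_u-\sigma r_p}{k},\qquad \sigma=\frac{1-\mu^2}{1+\mu^2},\qquad \mu=\tau_{n+m}^{-1/2}.
\]
With $E=1-D$, we obtain
\[
G=\begin{pmatrix}1-kE&-kE\\ \sigma/k-(1+\sigma-k)E&1-(1+\sigma-k)E\end{pmatrix},\qquad
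\det G=D,\qquad \operatorname{tr}G=\frac{2(\mu^2+D)}{1+\mu^2}.
\]
A real $2\times2$ matrix has spectral radius at most $\mu$ if and only if $|\det G|\le\mu^2$ and $\mu|\operatorname{tr}G|\le\mu^2+\det G$. Both hold on $[a,b]$, because $|D|\le\mu^2$ and $2\mu\le1+\mu^2$.
\end{proof}

\begin{remark}
The proof uses only the range of $t$. It therefore applies in any dimension $d\ge2$, to any coarsening factor, and to any scalar smoother for which the high-frequency values of $t$ fill an interval $[a,b]$ with $0<a<b$.
\end{remark}

\subsection{Comparison with the known schemes}

Table~\ref{tab:mu} evaluates the formula. For type $(1,0)$, the construction returns $Q$-$\sigma$-Uzawa with $\omega=1$, $\alpha=\frac{47}{36}$ and $\sigma=\frac{15}{32}$, as in \cite{He22}. So both $Q$-$\sigma$-Uzawa and $Q$-DR are optimal among all schemes of their types. Since $\tau_{2n}=2\tau_n^2-1\ge\tau_n^2$, nothing is gained by taking $m>n$.

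\begin{table}[ht]
\caption{The optimal smoothing factor $\mu_{\rm opt}(n,m)$ for coarsening by three.}\label{tab:mu}
\centering
\begin{tabular}{lcccc}
\hline
 &$m=0$&$m=1$&$m=2$&$m\ge3$\\ \hline
$n=1$&0.601&0.362&0.362&0.362\\
$n=2$&0.265&0.115&0.070&0.070\\
$n=3$&0.115&0.050&0.021&0.013\\ \hline
\end{tabular}
\end{table}

In contrast, $Q$-IBSR is not optimal for its type. Its polynomial $g$ is linear, so its smoothing factor is at least $\frac{17}{47}$. Two Chebyshev steps on the velocity, followed by $\delta_p=\frac{1920}{2209}(B\delta_u-r_p)$, give $17/\sqrt{4129}\approx0.265$. This uses $Q$ equally often, with an extra product by $A$ in place of one by $B^T$.

\section{Dirichlet boundary conditions}\label{sec:dir}

Section~\ref{sec:lfa} rests on the identity $BA^{-1}B^T=I$, which fails at a no-slip wall \cite{PMOI}. We therefore pass to a general class of problems. For $0<a<b$ and $0<\beta\le1$, let $\mathcal C(a,b,\beta)$ consist of all triples $(A,B,Q)$ of bounded operators on real Hilbert spaces, with $A$ and $Q$ symmetric positive definite and boundedly invertible, such that
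\[
aQ^{-1}\le A\le bQ^{-1},\qquad \beta I\le BA^{-1}B^T\le I .
\]
No commutation is assumed, and $Q$ may be any velocity preconditioner. Put
\[
\kappa=\frac ba,\qquad \sigma=\beta^{-1/2},\qquad q_A=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q_S=\frac{\sigma-1}{\sigma+1}.
\]
Let $\Lambda$ be the larger root of
\begin{equation}\label{eq:Lambda}
\Lambda^2-\sqrt\kappa\,(1+\sigma)\Lambda+\sigma=0,\qquad\text{and set}\quad \rho_*=\frac{\Lambda-1}{\Lambda+1}.
\end{equation}
Evaluating the quadratic at $\sigma$ and at $\sqrt\kappa$ shows that $\Lambda>\sigma$ and $\Lambda>\sqrt\kappa$. Solving \eqref{eq:Lambda} for $\sqrt\kappa$ gives
\begin{equation}\label{eq:blaschke}
q_A=\frac{(\Lambda-1)(\Lambda-\sigma)}{(\Lambda+1)(\Lambda+\sigma)}=\rho_*\,\frac{\rho_*-q_S}{1-q_S\rho_*},
\end{equation}
so $\rho_*$ is the positive root of \eqref{eq:law}.

\subsection{Multistep methods}

Let $z$ be the backward shift on sequences of iterates, $z\bx_j=\bx_{j-1}$.

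\begin{definition}\label{def:multi}
A linear multistep method for \eqref{eq:saddle} is a recurrence
\[
\varphi_1(z)\bu_j=Q\big[\varphi_2(z)(\boldsymbol f-A\bu_j)-\varphi_3(z)B^Tp_j-\varphi_4(z)B^TB\bu_j\big],\qquad
\varphi_5(z)p_j=\varphi_6(z)B\bu_j,
\]
with real polynomials $\varphi_i$, fixed for the class, that make it explicit and consistent:
\[
\varphi_1(0)=\varphi_5(0)=1,\quad \varphi_2(0)=\varphi_3(0)=\varphi_4(0)=0,\quad \varphi_1(1)=\varphi_5(1)=0,\quad\varphi_2(1)=\varphi_3(1).
\]
We denote by $\Sigma$ the union, over $\mathcal C(a,b,\beta)$, of the spectra of its error-propagation (companion) operators.
\end{definition}

Each step applies $Q$ once, and the memory is arbitrary. The definition includes Richardson iteration with any block diagonal or block triangular preconditioner whose diagonal blocks are multiples of $Q^{-1}$ and $I$. After $n$ steps of polynomial acceleration, an error mode with eigenvalue $\lambda$ is multiplied by $P(\lambda)$, where $\deg P\le n$ and $P(1)=1$.

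\begin{theorem}\label{thm:multi}
\begin{enumerate}
\item[(i)] Take $\alpha=a$ and $\sigma=\beta^{-1/2}$ in \eqref{eq:M}. The iteration
\begin{equation}\label{eq:hb}
\bx_{j+1}=\bx_j+\omega\mathcal M^{-1}\boldsymbol r_j+\rho_*^2(\bx_j-\bx_{j-1}),\qquad \omega=\frac{1-\rho_*^2}{\sqrt\kappa},
\end{equation}
is a linear multistep method with spectral radius $\rho_*$ on every problem in $\mathcal C(a,b,\beta)$.
\item[(ii)] Let $\beta<1$. For every linear multistep method and every polynomial $P$ with $\deg P\le n$ and $P(1)=1$, we have $\sup_\Sigma|P|\ge\rho_*^n$. In particular, $\sup_{\lambda\in\Sigma}|\lambda|\ge\rho_*$.
\end{enumerate}
\end{theorem}

The case $\beta=1$ is covered by Theorem~\ref{thm:all} below. Part (i) is an eigenvalue estimate of the kind found in \cite{BP,Zul}, and we include its proof for completeness.

\begin{proof}
(i) The method has $\varphi_1=\varphi_5=(1-z)(1-\rho_*^2z)$, $\varphi_2=\varphi_3=\omega z/a$, $\varphi_4=0$ and $\varphi_6=\sigma(\varphi_1+\omega z)$. We claim that the spectrum of $\mathcal M^{-1}\mathcal L$ lies in $[\eta_-,\eta_+]$, where $\eta_\pm=\sqrt\kappa\,\Lambda^{\pm1}$.

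The operator $\mathcal L$ is invertible. For $\eta\ne0$, eliminating the pressure shows that $\mathcal L-\eta\mathcal M$ is invertible if and only if
\[
H(\eta)=\eta^2R-\eta I+\sigma(1-\eta)S
\]
is invertible, where $R=aA^{-1/2}Q^{-1}A^{-1/2}$ and $S=A^{-1/2}B^TBA^{-1/2}$. The spectrum of $R$ lies in $[1/\kappa,1]$, and that of $S$ in $\{0\}\cup[\beta,1]$.

The numerical range of $H(\eta)$ is contained in the compact set of values $r\eta^2-(1+\sigma s)\eta+\sigma s$ with $r\in[1/\kappa,1]$ and $s\in[0,1]$. As a polynomial in $\eta$, each such expression has real nonnegative roots, since $(1+\sigma s)^2\ge4r\sigma s$. For $\eta>\eta_+>1$ it is at least $\eta^2/\kappa-(1+\sigma)\eta+\sigma$, which is positive by \eqref{eq:Lambda}. Hence $H(\eta)$ is invertible for $\eta\notin[0,\eta_+]$.

Now let $0<\eta<\eta_-<1$, and put $N=\eta I-\eta^2R$ and $c=\sigma\beta(1-\eta)/2$. By \eqref{eq:Lambda}, $\eta_-$ is the smaller root of $\eta^2/\kappa-(1+1/\sigma)\eta+1/\sigma$. Therefore
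\[
0<\eta-\eta^2\le N\le\eta-\eta^2/\kappa<(1-\eta)/\sigma=2c ,
\]
and $\|N-cI\|<c$. The operator $\sigma(1-\eta)S-cI$ has an inverse of norm at most $1/c$. Their difference $H(\eta)$ is thus invertible, which proves the claim.

The spectrum of \eqref{eq:hb} consists of the roots of $\lambda^2-(1+\rho_*^2-\omega\eta)\lambda+\rho_*^2$, with $\eta$ in the spectrum of $\mathcal M^{-1}\mathcal L$. Since $\omega\eta_\pm=(1\pm\rho_*)^2$, they all have modulus $\rho_*$.

(ii) We use only the scalar problems $A=1$, $B=\sqrt s$, $Q=t$, with $t\in[a,b]$ and $s\in[\beta,1]$. If all $\varphi_i$ have degree at most $k$, the characteristic polynomial is $P_0+tP_1+tsP_2$, where, with $z=1/\lambda$,
\[
P_0=\lambda^{2k}\varphi_1\varphi_5,\qquad P_1=\lambda^{2k}\varphi_2\varphi_5,\qquad P_2=\lambda^{2k}(\varphi_4\varphi_5+\varphi_3\varphi_6).
\]
Thus $P_0$ is monic of degree $2k$, and $P_1,P_2$ have smaller degree. At $\lambda=1$, $P_0$ vanishes to second order and $P_1$ vanishes.

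We may assume $\sup_\Sigma|P|<\varepsilon<1$, and it suffices to prove $\varepsilon\ge\rho_*^n$. The set $\Omega=\{|P|>\varepsilon\}\cup\{\infty\}$ is a domain of the Riemann sphere that contains $1$ and is disjoint from $\Sigma$. In particular, $P_2(1)\ne0$. The Green function of $\Omega$ with pole at $\infty$ is $\log(|P|/\varepsilon)/\deg P$. By symmetry of the Green function,
\begin{equation}\label{eq:green}
G_\Omega(\infty,1)=G_\Omega(1,\infty)\ge\tfrac1n\log(1/\varepsilon).
\end{equation}

The key step is to restrict the scalar problems to the curve $t=1/r(s)$, where
\[
r(s)=\frac1a-\Big(\frac1a-\frac1b\Big)\frac{(\sigma s-1)^2}{(\sigma-1)^2s}.
\]
The last fraction is convex and nonnegative for $s>0$, and it equals $1$ at $s=\beta$ and $s=1$. So $r$ maps $[\beta,1]$ into $[1/b,1/a]$. Consequently, for finite $\lambda\in\Omega$, the expression
\[
F_\lambda(s)=s\,r(s)P_0(\lambda)+sP_1(\lambda)+s^2P_2(\lambda),
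\]
which is a quadratic polynomial in $s$, has no root in $[\beta,1]$. Let $s_1(\lambda),s_2(\lambda)$ be its roots on the Riemann sphere. After division by $\lambda^{2k}$, they extend to $\lambda=\infty$ as the roots of $s\,r(s)$. Near $\lambda=1$, the coefficients of $s^2$, $s$ and $1$ are $P_2(1)+o(1)$, $O(|\lambda-1|)$ and $O(|\lambda-1|^2)$. Hence both roots are $O(|\lambda-1|)$.

The function
\[
\Phi(s)=\frac{w-1}{w+1},\qquad w=\sqrt{\frac{1-\sigma^2s}{1-s}},\quad\operatorname{Re}w>0,
\]
maps the complement of $[\beta,1]$ in the sphere conformally onto the unit disc, with $\Phi(0)=0$. The sum and product of $\Phi(s_1)$ and $\Phi(s_2)$ are holomorphic in $\Omega$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite{Ran}. Applying it to the companion matrix, we see that
\[
U(\lambda)=\log\max_{i=1,2}|\Phi(s_i(\lambda))|
\]
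is subharmonic in $\Omega$. It is negative, and $U\le\log|\lambda-1|+O(1)$ near $1$. The maximum principle gives $U\le-G_\Omega(\cdot,1)$, so $U(\infty)\le\frac1n\log\varepsilon$ by \eqref{eq:green}.

It remains to bound $U(\infty)$ from below. Substituting $s=(w^2-1)/(w^2-\sigma^2)$ gives
\[
\frac{(\sigma s-1)^2}{(\sigma-1)^2s}=\frac{(w^2+\sigma)^2}{(w^2+\sigma)^2-(1+\sigma)^2w^2}.
\]
At $w=\Lambda$, this equals $(1-1/\kappa)^{-1}$ by \eqref{eq:Lambda}, so $r(s)=0$. Thus $U(\infty)\ge\log\rho_*$, and $\varepsilon\ge\rho_*^n$.
\end{proof}

\subsection{Arbitrary schemes}

We now drop stationarity. A scheme starts from $r_u$, a force, and $r_p$, a pressure. It may combine vectors of the same kind linearly and apply
\[
A:\text{velocities}\to\text{forces},\quad B:\text{velocities}\to\text{pressures},\quad B^T:\text{pressures}\to\text{forces},
\]
as well as $Q:\text{forces}\to\text{velocities}$, and it returns corrections $\delta_u,\delta_p$. The coefficients may depend in any way on the problem and the initial error, as they do in flexible Krylov methods.

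Write $\|e\|^2=\|e_u\|_A^2+\|e_p\|^2$. Let $E_n$ be the infimum of the constants $E$ such that some scheme with $n$ applications of $Q$ reduces $\|e\|$ to at most $E\|e\|$, for every problem in $\mathcal C(a,b,\beta)$ and every initial error.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(i)] For each $n\ge1$ there are a problem in $\mathcal C(a,b,1)$ and an initial error with $\|e_u\|_A=\|e_p\|=1$ such that every scheme with $n$ applications of $Q$ leaves $\|e_u\|_A\|e_p\|\ge1/\tau_n$.
\item[(ii)] For $0<\beta\le1$,
\[
\rho_*^{3/2}\le\max\Big\{\sqrt{q_A},\ \frac{q_A+q_S}{1+q_Aq_S}\Big\}\le\liminf_{n\to\infty}E_n^{1/n}\le\limsup_{n\to\infty}E_n^{1/n}\le\rho_* .
\]
If $\beta=1$, then $E_n^{1/n}\to\sqrt{q_A}$.
\end{enumerate}
\end{theorem}

Part (i) says that velocity and pressure together gain no more than Chebyshev iteration gains on a single equation with the matrix $A$.

\begin{proof}
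(i) Take $t_j,w_j$ from \eqref{eq:cheb} with $k=n$. Let $A=B=I$, and let $Q$ be diagonal with each $t_j$ repeated twice. Start with $(e_u,e_p)=(\sqrt{w_j},0)$ in the first copy of $t_j$ and $(0,\sqrt{w_j})$ in the second. In a given run the coefficients are fixed numbers, so the scheme acts on each coordinate by $G(t_j)$, with $G$ as in Lemma~\ref{lem:det} for $m=0$. If $G_1,G_2$ are the rows of $G$, the final errors satisfy
\[
\|e_u\|_A\|e_p\|=\Big(\sum_jw_j|G_1(t_j)|^2\sum_jw_j|G_2(t_j)|^2\Big)^{1/2}\ge\sum_jw_j|\det G(t_j)|\ge\frac1{\tau_n}.
\]

(ii) Part (i) gives $E_n\ge\tau_n^{-1/2}\ge q_A^{n/2}$. The second lower bound follows the pattern of \cite{Nem}. Let $x_j,w_j$ be the nodes and weights of \eqref{eq:cheb} for the interval $[a\beta,b]$. Let $t(x)$ be the affine function with $t(a\beta)=a$ and $t(b)=b$, and let $s=x/t$, which lies in $[\beta,1]$. Take $A=I$, $B=\operatorname{diag}\sqrt{s(x_j)}$ and $Q=\operatorname{diag}t(x_j)$. Start with $e_u=(\sqrt{w_j})$ and $e_p=-B^{-1}e_u$, so that $r_u=0$.

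By induction, after $k$ applications of $Q$, all velocities have the form $xP(x)e_u$ with $\deg P<k$, and all pressures have the form $\sqrt sP(x)e_u$ with $\deg P\le k$. Indeed, $Q$ maps a force $(xP+s\hat P)e_u$ to $x(tP+\hat P)e_u$. By \eqref{eq:cheb} and the Cauchy--Schwarz inequality,
\[
E_n\ge(1+1/\beta)^{-1/2}\,T_n\Big(\frac{\kappa+\beta}{\kappa-\beta}\Big)^{-1}.
\]
The $n$th root of the right side tends to $(\sigma\sqrt\kappa-1)/(\sigma\sqrt\kappa+1)=(q_A+q_S)/(1+q_Aq_S)$.

For the upper bound, take $\alpha<a$ in \eqref{eq:M}. Then $\mathcal M^{-1}\mathcal L$ is self-adjoint in the inner product given by $\operatorname{diag}(A-\alpha Q^{-1},\sigma^{-1}I)$ \cite{BP}. The corresponding norm is equivalent to $\|\cdot\|$, uniformly on the class. The spectrum lies in the interval $[\eta_-,\eta_+]$ for $\mathcal C(\alpha,b,\beta)$. Chebyshev iteration therefore gives $\limsup E_n^{1/n}\le\rho_*(\alpha,b,\beta)$, and we let $\alpha\to a$. For $\beta=1$, \eqref{eq:law} gives $\rho_*=\sqrt{q_A}$. The leftmost inequality is proved in the Appendix.
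\end{proof}

\subsection{The MAC scheme at a no-slip wall}

Consider the MAC scheme on a half-plane. The normal velocity vanishes on the wall, and both $A$ and $Q$ use odd reflection across it. For a fixed tangential frequency $\theta$, the operators act on square-summable functions of the distance to the wall. If $\theta\in[\pi/3,\pi]$, all these functions are high-frequency errors for coarsening by three.

\begin{theorem}\label{thm:wall}
\begin{enumerate}
\item[(i)] For $\theta\in[\pi/3,\pi]$, the spectrum of $BA^{-1}B^T$ consists of $1$ and $(2-\cos\theta)/(3-\cos\theta)$, and the problem belongs to $\mathcal C(\frac56,\frac{16}9,\frac35)$. Iteration \eqref{eq:hb} for this class has spectral radius $\rho_*\approx0.487$.
\item[(ii)] For $\theta=\pi/3$, $Q$-$\sigma$-Uzawa with $\omega=1$, $\alpha=\frac{47}{36}$ and $\sigma=\frac{15}{32}$ has spectral radius greater than $\frac23$.
\end{enumerate}
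\end{theorem}

The proof is in the Appendix. Part (ii) shows that a single wall already lifts the factor above the interior value $0.601$, in line with the deterioration reported in \cite{He22}. Part (i) shows that momentum and a change of parameters more than recover the loss. Note that $\rho_*$ is a rate over repeated sweeps, and that its optimality refers to the class and not to this particular problem.

\section{Conclusion}\label{sec:concl}

We have determined the optimal smoothing factor of mass-based relaxation for the MAC scheme with coarsening by three, for any number of applications of the mass stencil. The square root in the Uzawa factor comes from a degree bound on a determinant. No rearrangement of the same operations removes it, although $n$ further applications to pressures do. For a general Schur complement, the square root is replaced by the positive root of \eqref{eq:law}, and the accelerated Bramble--Pasciak iteration is optimal in the worst case among linear multistep methods.

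Our results concern relaxation and preconditioned iteration; we have not analyzed two-grid factors or run multigrid experiments. When $\beta<1$, we do not know whether a scheme outside Definition~\ref{def:multi} can improve on $\rho_*$. Theorem~\ref{thm:all} limits the possible saving to one third of the applications of $Q$.

\section*{Appendix}

\begin{proof}[Proof of the leftmost inequality in Theorem~\ref{thm:all}(ii)]
Write $\rho=\rho_*$. If $q_A\ge\rho^3$, there is nothing to prove. Otherwise, keep $\rho$, and hence $\Lambda$, fixed, and regard the other quantities as functions of $\sigma$. By \eqref{eq:blaschke}, $q_A$ decreases with $\sigma$, and it equals $\rho^3$ when $q_S=\rho/(1+\rho+\rho^2)$. The quantity $\sigma\sqrt\kappa=\sigma(\Lambda^2+\sigma)/((1+\sigma)\Lambda)$ increases with $\sigma$. Hence $q_A<\rho^3$ implies
\[
\frac{q_A+q_S}{1+q_Aq_S}>\frac{\rho+\rho^3+\rho^4+\rho^5}{1+\rho+\rho^2+\rho^4}
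=\rho^{3/2}+\frac{\rho(1-\rho^{1/2})(1-\rho^{3/2})(1-\rho^{5/2})}{1+\rho+\rho^2+\rho^4}>\rho^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wall}]
Let $h=1$, $\nu=2\sin(\theta/2)$, $c=2-\cos\theta$ and $\delta f(y)=f(y+\frac12)-f(y-\frac12)$. The tangential velocity $u$ and the pressure are defined at $y=\frac12,\frac32,\dots$, and the normal velocity $v$ at $y=1,2,\dots$. After multiplying $u$ by a phase factor,
\[
B^Tp=(-\nu p,\delta p),\qquad A=2(c-Y),\qquad Q=\tfrac19(2+\cos\theta)(2+Y).
\]
Here $Y$ averages the two neighbors in $y$, with odd reflection. It is symmetric with $\|Y\|\le1$, so the spectrum of $QA$ lies in $[\frac56,\frac{16}9]$.

(i) As in \cite{PMOI}, we compare with free slip. We have $A=A_f+2\epsilon\epsilon^T$, where $A_f$ uses even reflection for $u$, and $\epsilon$ is the unit vector at $u(\frac12)$. The operator $A_p=BB^T$ is $\nu^2-\delta^2$ with even reflection, and $A_fB^T=B^TA_p$. Hence $BA_f^{-1}B^T=I$, and the Sherman--Morrison formula gives
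\[
BA^{-1}B^T=I-\frac{2\psi\psi^T}{1+2\epsilon^TA_f^{-1}\epsilon},\qquad \psi=A_p^{-1}B\epsilon .
\]
Define $\zeta\in(0,1)$ by $\zeta+1/\zeta=2c$, so that $\nu^2=(1-\zeta)^2/\zeta$. Applied to the unit vector at $y=\frac12$, $A_p^{-1}$ gives $\zeta^{y+1/2}/(1-\zeta)$. It follows that $\|\psi\|^2=\zeta/(1-\zeta^2)$ and $1+2\epsilon^TA_f^{-1}\epsilon=(1+\zeta)/(1-\zeta)$. The eigenvalue on $\psi$ is thus
\[
1-\frac{2\zeta}{(1+\zeta)^2}=\frac c{c+1}\ge\frac35 .
\]
Now apply Theorem~\ref{thm:multi}(i) with $\kappa=\frac{32}{15}$ and $\beta=\frac35$.

(ii) For $0\le\eta\le\frac13$, the operator $A-\eta\alpha Q^{-1}$ is positive definite. So $1-\eta$ is in the spectrum of $I-\mathcal M^{-1}\mathcal L$ if and only if
\[
W(\eta)=\sigma(1-\eta)B(A-\eta\alpha Q^{-1})^{-1}B^T-\eta I
\]
is not invertible. Since $W(0)$ is positive definite, it suffices by continuity to find $p$ with $\langle W(\frac13)p,p\rangle<0$.

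Here $\nu=1$ and $\zeta=(3-\sqrt5)/2$. Take $p=\zeta^y$, the eigenvector for $\frac35$, with $\|p\|^2=1/\sqrt5$. Then $B^Tp=-(\zeta^y,\zeta^y)$, and substitution confirms that
\[
A^{-1}B^Tp=-\frac1{\sqrt5}\Big(\Big(y+\frac1{2\sqrt5}\Big)\zeta^y,\ y\zeta^y\Big).
\]
Summing the series, the two components have squared norms $\frac15\|p\|^2$ and $\frac3{25}\|p\|^2$. Thus $\|A^{-1}B^Tp\|^2=\frac8{25}\|p\|^2$.

With $X=A/2$, whose spectrum lies in $[\frac12,\frac52]$, we have $QA=\frac59X(\frac72-X)$ and
\[
\big(A-\tfrac\alpha3Q^{-1}\big)^{-1}=A^{-1}f(X),\qquad f(x)=1+\frac{47/60}{x(7/2-x)-47/60}.
\]
The function $(\frac3{10}+\frac2{5x})(x(\frac72-x)-\frac{47}{60})$ is concave on $[\frac12,\frac52]$, and it exceeds $\frac{47}{60}$ at both endpoints. Hence $f(x)\le\frac{13}{10}+\frac2{5x}$ there, that is, $f(X)\le\frac{13}{10}I+\frac45A^{-1}$. Finally,
\[
\frac{\langle W(\frac13)p,p\rangle}{\|p\|^2}\le\frac{15}{32}\cdot\frac23\Big(\frac{13}{10}\cdot\frac35+\frac45\cdot\frac8{25}\Big)-\frac13=\frac{259}{800}-\frac13<0 .\qedhere
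\]
\end{proof}

\end{document}
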